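# Irregular Synchronization Can Make Local GD Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic guarantee for local gradient descent on smooth convex problems allows any communication schedule with bounded gaps, but it concerns a time-averaged model. We ask whether the model that the devices actually hold is equally indifferent to the schedule, and show that it is not. For every stepsize and any two distinct averaging periods, there is a two-device problem on a Hilbert space where each period alone is stable, yet switching between them makes the loss unbounded. In particular, adding communication rounds can cause divergence. For small stepsizes $\gamma$, the worst-case amplification after $T$ steps in dimension $d$ is $\exp(\Theta(\gamma^2L^2\Delta^2\min\{d,\log (\gamma LT)\}))$, where $L$ is the smoothness constant and $\Delta$ is the difference between the longest and shortest gap. At stepsize $1/L$, the growth exponent tends to its largest possible value, 1, as the longest gap grows.

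## 1 Introduction

Consider $M$ devices that jointly solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big\},\tag{1}$$

where device $m$ holds a convex, $L$-smooth function $f_m$. No similarity between the functions is assumed. We fix a minimizer $x_*$ and measure heterogeneity by $\sigma^2:=\frac1M\sum_m\|\nabla f_m(x_*)\|^2$.

Local GD (Algorithm 1) is the deterministic core of Federated Averaging [2]. The devices run gradient descent separately and average their models at prescribed times.

> **Algorithm 1: Local GD**
>
> **Input:** stepsize $\gamma>0$, integers $0=t_0<t_1<\cdots$, initial model $\hat x_0=x_0$.
>
> **For** $p=0,1,\dots$, set $\hat x_{t_{p+1}}=\Phi_{t_{p+1}-t_p}(\hat x_{t_p})$, where
> $$\Phi_k:=\frac1M\sum_{m=1}^M(\mathrm{Id}-\gamma\nabla f_m)^k .$$

Khaled, Mishchenko and Richtárik [1] proved that if all gaps $t_{p+1}-t_p$ are at most $H$ and $\gamma\le\frac1{4LH}$, then the average $\bar x_T$ of the iterates over time and devices satisfies

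$$f(\bar x_T)-f(x_*)\le\frac{2\|x_0-x_*\|^2}{\gamma T}+24\gamma^2H^2L\sigma^2.\tag{2}$$

The schedule enters (2) only through its longest gap. This suggests that synchronizing ahead of time is harmless: an early round removes disagreement, and synchronizing at every step is plain gradient descent. We ask whether this is true of the current model $\hat x_T$.

*If Local GD is stable when it averages every $H$ steps, does it stay stable when it sometimes averages sooner?*

The answer is no, however small the stepsize is. Started at an exact minimizer, the method can reach a loss that grows like a power of $T$. For small stepsizes the power is governed by the *spread* of the gaps, which does not appear in (2).

Sharp results for local methods have concentrated on periodic schedules. For these, the rate obtained by tuning (2) is known to be optimal [3, 4, 5], and it improves under second-order similarity [6]. A fixed period shifts the limit point away from $x_*$ [7], and the exact worst-case shift for strongly convex quadratics is given in [8]. Varying gaps have been studied as a way to save communication [9, 10]. Divergence is known for nonconvex local functions [11]. We know of no earlier example in which the schedule alone causes divergence on convex functions. It is classical that switching can destabilize stable systems [12], but here all the maps $\Phi_k$ are nonexpansive in the same norm, so no composition of them expands distances.

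The closest results concern the last iterates of other methods. Cai and Diakonikolas [13] bound the last iterate of incremental gradient descent with an extra power of the horizon, whose exponent is quadratic in the stepsize; see also [14]. These are upper bounds. The nonsmooth subgradient method loses a logarithm in the last iterate [15, 16], and Beretta, Cesari, Colomboni and Paudice [17] found the sharp dependence on dimension. Two of our tools are adapted from [17]: counting pairwise obtuse vectors, and specifying a hard function in geometrically shrinking stages through a Gram matrix. In our setting the gradients are exact and continuous, and the only thing that changes during a run is the time at which all devices average.

## 2 Local GD under irregular synchronization

### 2.1 Assumptions and notation

**Assumption 1.** Each $f_m$ is convex and $L$-smooth, and $f$ has a minimizer $x_*$.

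All gaps lie between integers $h\ge1$ and $H\ge2$. We write

$$\Delta:=H-h,\qquad\theta:=\gamma LH,\qquad D:=\|x_0-x_*\|,\qquad F(x):=f(x)-f(x_*).$$

The letters $c$ and $C$ without subscripts, and all constants in $O(\cdot)$ and $\Theta(\cdot)$, are absolute and positive.

The upper bound uses a potential that anticipates the drift of the devices. With $\mu:=\gamma(H-1)/2$, let

$$W(x):=\frac1M\sum_{m=1}^M\min_v\Big\{\frac1H\sum_{i=0}^{H-1}f_m(x-i\gamma v)+\frac\mu2\|v\|^2\Big\}-f(x_*)+\frac{\sigma^2}{2L}.$$

We also set

$$\beta:=10\min\{(\gamma L\Delta+\theta^2)^2,\ \theta^2/3\}.$$

If $\theta\le\frac14$, then $\beta<\frac14$ and, by Lemma 3 below, $W\ge0$.

### 2.2 Analysis

Every round acts like a proximal step on $W$, up to a relative error $\beta$.

**Lemma 1.** Let Assumption 1 hold and $\gamma\le\frac1{4LH}$. Let $h\le k\le H$, $\eta=\gamma k$ and $x^+=\Phi_k(x)$. Then, for every $x'$,

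$$(1-\beta)W(x^+)-W(x')\le\frac{\|x-x'\|^2-\|x^+-x'\|^2}{2\eta},\tag{3}$$

$$(1-\beta L\eta)\,W(x^+)\le W(x).\tag{4}$$

These errors can compound, but each lasting increase of $W$ uses up a dimension and a time scale.

**Lemma 2.** In the setting of Lemma 1, let $T>0$ be a synchronization time and $n:=2+\min\{d,\log(1+\gamma LT)\}$. Then

$$W(\hat x_T)\le e^{13\beta n}\min_{t_p\le T}W(\hat x_{t_p}).$$

Together the two lemmas give a bound for every schedule.

**Theorem 1.** Let Assumption 1 hold, let $\gamma\le\frac1{4LH}$, and let all gaps lie in $[h,H]$. At every synchronization time $T>0$, with $n$ as in Lemma 2,

$$F(\hat x_T)\le\Lambda\frac{D^2}{\gamma T}+(\Lambda-1)\frac{\sigma^2}L+\gamma^2H^2L\sigma^2,\qquad\Lambda:=\exp\big(140(\gamma L\Delta+\theta^2)^2n\big).$$

The last term is the drift term already present in (2). If $\gamma LH^2\le\Delta$, then $\log\Lambda\le560(\gamma L\Delta)^2n$. This condition holds for any $h<H$ once $\gamma$ is small. For $h=1$ it holds throughout the stepsize range of (2). Under this condition, both occurrences of $\Lambda$ are necessary, up to the constant in the exponent.

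**Theorem 2.** Let $h<H$, $\gamma LH^2\le\Delta$ and $d\ge5$. Let $T$ be an integer with $\gamma LT\ge C(H/\Delta)^4$, and put

$$\Lambda':=\exp\big(c(\gamma L\Delta)^2\min\{d,\log(\gamma LT)\}\big).$$

There is a schedule with gaps in $\{h,H\}$ and a synchronization time $t\in(T-h,T]$ with the following properties. Both problems below have $M=2$ and satisfy Assumption 1.

1. For every $\sigma>0$ there is a problem with $x_0=x_*$ and $F(\hat x_t)\ge(\Lambda'-1)\sigma^2/L$. On the same problem, the periodic schedules with periods $h$ and $H$ both keep $F\le C\gamma^2H^2L\sigma^2$ at all synchronization times.
2. For every $D>0$ there is a problem with $\sigma=0$ and $F(\hat x_t)\ge c\Lambda'D^2/(\gamma T)$.

In these problems one device holds a quadratic, and the other holds a quadratic plus a smoothed maximum of affine pieces. Two coordinates settle quickly at a position that depends on the current gap, and this position selects the active piece. Descending one piece raises the later ones. Each change of gap hands the descent to the next piece, so the method climbs.

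### 2.3 Irregular vs periodic synchronization

Theorem 1 shows that the loss stays bounded in each fixed dimension when $\gamma\le\frac1{4LH}$. In infinite dimension, a single problem and a single schedule give divergence.

**Theorem 3.** Let $\gamma,L,\sigma>0$ and $1\le h<H$ be arbitrary. There are two convex $L$-smooth functions on $\ell_2$, with heterogeneity $\sigma$, for which Local GD started at $x_*$ behaves as follows.

1. With period $h$, and also with period $H$, $\ \sup_pF(\hat x_{t_p})\le C\gamma^2H^2L\sigma^2$.
2. For some schedule with gaps in $\{h,H\}$,
$$\limsup_{p\to\infty}\frac{F(\hat x_{t_p})}{t_p^{\alpha}}=\infty,\qquad\alpha=c\min\{\gamma L\Delta,\ \Delta^2/H^2\}^2.$$

If $h$ divides $H$, this schedule can be taken to consist of all multiples of $H$ and a set of extra times of density zero.

The case $h=H-1$ shows that ending some rounds a single step early is enough. The case $h=1$ shows that a vanishing fraction of additional communication can destroy stability.

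### 2.4 Current model vs averaged model

Theorems 1 and 2 also determine the price of choosing a stepsize that is safe for every schedule allowed in (2).

**Corollary 1.** Fix $L,D>0$ and $\sigma\ge0$, and let $T=RH$, $d\ge5$ and $N:=\min\{d,\log R\}$. Let $\mathcal E(\gamma)$ be the supremum of $F(\hat x_T)$ over all problems on $\mathbb R^d$ satisfying Assumption 1 with initial distance at most $D$ and heterogeneity at most $\sigma$, and over all schedules that contain $T$ and have gaps at most $H$. For all sufficiently large $R$,

$$\inf_{\gamma\le 1/(4LH)}\mathcal E(\gamma)=\Theta\Big(\frac{LD^2\sqrt N}{R}+\frac{(NL\sigma^2D^4)^{1/3}}{R^{2/3}}\Big).$$

Tuning (2) gives the same expression with $N=1$. Thus, in high dimension, the current model cannot match the $LD^2/R$ rate of gradient descent uniformly over schedules, even when $\sigma=0$.

## 3 The stepsize $1/L$

The experiments in [1] use $\gamma=1/L$, which (2) does not cover. Theorem 3 applies to this stepsize, already with gaps 1 and 2. When long gaps are allowed, the effect is nearly as large as it can be.

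**Theorem 4.** Let $\gamma\le1/L$.

1. Under Assumption 1, every schedule with gaps at most $H$ satisfies $F(\hat x_T)\le\frac L2D^2+\gamma^2H^2L\sigma^2T$ at each synchronization time $T$.
2. Let $\gamma LH\ge2^{15}$ and $\delta:=16/\log(\gamma LH)$. For infinitely many $T$ there are a schedule with gaps in $\{1,H\}$ that synchronizes at $T$, and two problems satisfying Assumption 1 with $M=2$ and $d=O(\log T)$, such that
$$F(\hat x_T)\ge c\,\frac{\sigma^2}L(\gamma LT)^{1-\delta}\quad\text{with }x_0=x_*,\ \sigma>0,$$
$$F(\hat x_T)\ge c\,LD^2(\gamma LT)^{-\delta}\quad\text{with }\sigma=0,\ D>0.$$

So even when the devices share a minimizer, no polynomial rate for the current model has an exponent independent of $H$.

These are worst-case results with unoptimized constants, and we make no claim about random schedules. We also do not claim that the exponent in Theorem 1 is sharp when $\Delta<\gamma LH^2$.

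## References

[1] A. Khaled, K. Mishchenko, P. Richtárik. First analysis of local GD on heterogeneous data. arXiv:1909.04715.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[4] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. arXiv:2111.03741.

[5] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667.

[6] K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[7] X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the convergence of FedAvg on non-IID data. arXiv:1907.02189.

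[8] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.

[9] A. Spiridonoff, A. Olshevsky, I. Ch. Paschalidis. Local SGD with a communication overhead depending only on the number of workers. arXiv:2006.02582.

[10] T. Qin, S. R. Etesami, C. A. Uribe. The role of local steps in local SGD. arXiv:2203.06798.

[11] X. Zhang, M. Hong, S. Dhople, W. Yin, Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418.

[12] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[13] X. Cai, J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873.

[14] Z. Liu, Z. Zhou. On the last-iterate convergence of shuffling gradient methods. arXiv:2403.07723.

[15] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.

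[16] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

[17] G. Beretta, T. Cesari, R. Colomboni, A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

# Supplementary Material

## 4 Proofs

We use the following standard facts. For $\gamma\le1/L$, the map $\mathrm{Id}-\gamma\nabla f_m$ is nonexpansive. Hence every $\Phi_k$ is nonexpansive, and $\|\nabla f_m\|$ does not increase along local steps. Bounding $\|\nabla f_m(x)-\nabla f_m(x_*)\|^2$ by $2L$ times the Bregman divergence and averaging gives

$$S(x):=\frac1M\sum_m\|\nabla f_m(x)\|^2\le\big(\sigma+\sqrt{2LF(x)}\big)^2\le2\sigma^2+4LF(x).\tag{5}$$

We start with three technical lemmas. The first compares $W$ with $F$, and the other two describe the hard problems.

**Lemma 3.** Let $\theta\le\frac14$. Then $W-\frac L2\|\cdot\|^2$ is concave, $W(x_*)\le\frac{\sigma^2}{2L}$, and for all $x$,

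$$S(x)\le\tfrac{16}3LW(x),\qquad F(x)\le2\big(W(x)-W(x_*)\big)+\gamma^2H^2L\sigma^2.$$

*Proof.* The first claim holds because an infimum of concave functions is concave. The second follows by taking $v=0$.

By convexity, the $m$-th minimum in the definition of $W$ is at least $f_m(x)-\frac\mu2\|\nabla f_m(x)\|^2$. Thus $W\ge F+\frac{\sigma^2}{2L}-\frac\mu2S$. By (5) and $\mu\le\frac1{8L}$, this is at least $\frac3{16L}S$.

Taking $v=\nabla f_m(x_*)$ and using smoothness gives $W(x_*)\le\frac{\sigma^2}{2L}-\frac\mu2\sigma^2+\frac16\gamma^2H^2L\sigma^2$. With the first inequality in (5), we get

$$W(x)-W(x_*)\ge(1-\mu L)F(x)-\mu\sigma\sqrt{2LF(x)}-\tfrac16\gamma^2H^2L\sigma^2.$$

The last claim follows from $\mu\sigma\sqrt{2LF}\le\frac38F+\frac43L\mu^2\sigma^2$ and $\mu\le\gamma H/2$. ∎

**A family of problems.** We build 2-smooth problems and run them with a stepsize $\lambda\le\min\{\frac12,\frac{\gamma L}2\}$. Replacing $f_m$ by $\frac\lambda\gamma a^2f_m(\cdot/a)$ gives an $L$-smooth problem whose iterates with stepsize $\gamma$ are the old ones multiplied by $a$. This rescaling

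$$\text{multiplies }F/\sigma^2\text{ by }\gamma/\lambda\quad\text{and}\quad F/D^2\text{ by }\lambda/\gamma.\tag{6}$$

The free parameter $a>0$ sets the value of $\sigma$ or of $D$.

Write $x=(u,y,z)$, where $y$ and $z$ are scalars. Take finitely many affine *pieces* $A_j(u,y)=\ell_j(u)+s_jy$, with $s_j\ge0$ and $g_j:=\nabla\ell_j$. Define

$$\Psi(p):=\min_{p'}\Big\{\max_jA_j(p')+\tfrac12\|p-p'\|^2\Big\},\qquad f_1:=\Psi(u,y)+\tfrac14(y+z)^2,\qquad f_2:=\tfrac12z^2.$$

The Moreau envelope $\Psi$ is convex and 1-smooth, so $f_1$ and $f_2$ are convex and 2-smooth. We have $\Psi(p)\ge A_j(p)-\frac12\|\nabla A_j\|^2$ for all $p$. If $A_j$ is a maximal piece at $p-\nabla A_j$, then equality holds and $\nabla\Psi(p)=\nabla A_j$.

Let $\omega_k:=1-(1-\lambda)^k$ and $c_k:=k\lambda/\omega_k$. Since $1/c_k=\frac1k\sum_{l<k}(1-\lambda)^l$, we have $1=c_1<c_2<\cdots$. Set

$$\pi(s,k):=s\,(-1-2c_k,\ c_k),\qquad\mathcal Y_k:=\big[2+2c_k-\tfrac12\omega_k(c_k-1),\ 2+2c_k\big].$$

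Call piece $i$ *$k$-active at $u$* if it is maximal at $(u,-s_iY)$ for every $Y\in\mathcal Y_k$.

A *plan* is a schedule made of phases $i=0,\dots,K$. Phase $i$ uses rounds of length $k_i$ and lasts $2\tau_i/\lambda$ steps, possibly zero. Put $u^0:=0$, $u^{i+1}:=u^i-\tau_ig_i$ and $\pi_i:=\pi(s_i,k_i)$. The plan is *valid* if, for every nonempty phase $i$, piece $i$ is $k_i$-active at $u^i-tg_i$ for all $0\le t\le\tau_i+1+\lambda k_i/2$.

**Lemma 4.**

(a) If $g_i=0$ and piece $i$ is $k$-active at $u$, then $\Phi_k$ fixes $(u,\pi(s_i,k))$. If $k=1$, this point minimizes $f$, with $2f(x_*)=\ell_i-2s_i^2$ and $\sigma=s_i$.

(b) If phase $i$ of a valid plan is started at $(u^i,\pi_i)$, each of its rounds moves the model by $-\frac{\lambda k_i}2(g_i,0,0)$.

(c) From any $x_0$, a valid plan ends at a model $\hat x$ with

$$2f(\hat x)\ge\ell_K(u^{K+1})-2s_K^2-\tfrac12\|g_K\|^2-J\|g_K\|,\qquad J:=\|x_0-(0,\pi_0)\|+\sum_{i=1}^K\|\pi_i-\pi_{i-1}\|.$$

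*Proof.* Start a round of length $k$ at $(u,y_0,z_0)$, with $(y_0,z_0)=\pi(s,k)$ and $s=s_i$. As long as $\nabla\Psi=(g_i,s)$, induction shows that after $l$ steps device 1 is at

$$u_l=u-l\lambda g_i,\qquad y_l=y_0+\tfrac s2(c_k\omega_l-l\lambda),\qquad z_l=z_0+\tfrac s2(c_k\omega_l+l\lambda).$$

For $1\le l\le k$ we have $c_k\omega_l-l\lambda=\omega_l(c_k-c_l)\in[0,\omega_k(c_k-1)]$. So $y_l-s\in-s\mathcal Y_k$ for $0\le l\le k$. Therefore $k$-activity at $u_l-g_i$ gives $\nabla\Psi(u_l,y_l)=(g_i,s)$, and the induction continues.

At the end of the round, device 1 has $y_k=y_0$ and $z_k=z_0+k\lambda s$. Device 2 changes only $z$, by $-\omega_kz_0=-k\lambda s$. Averaging proves (b) and the first claim of (a). At $(y,z)=\pi(s,1)=(-3s,s)$ with $g_i=0$, the two gradients are $(0,0,\mp s)$. Evaluating $f$ there completes (a).

By (b), phase $i$ maps $(u^i,\pi_i)$ to $(u^{i+1},\pi_i)$. Nonexpansiveness and the triangle inequality then give $\|\hat x-(u^{K+1},\pi_K)\|\le J$. Since $\min_{y,z}\{sy+\frac14(y+z)^2+\frac12z^2\}=-\frac32s^2$, we have everywhere

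$$2f(u,y,z)\ge\ell_K(u)-2s_K^2-\tfrac12\|g_K\|^2.$$

The right side is $\|g_K\|$-Lipschitz, which proves (c). ∎

We will also use the following consequence of Gershgorin's theorem.

**(G)** Suppose a symmetric $K\times K$ matrix has a positive diagonal and, after symmetric scaling to unit diagonal, has off-diagonal absolute row sums at most $\frac12$. Then it is the Gram matrix of a basis $v_1,\dots,v_K$ of $\mathbb R^K$, and $\|u\|^2\le2\sum_j\langle v_j,u\rangle^2/\|v_j\|^2$ for all $u\in\mathbb R^K$.

**The small-stepsize problem.** Let $h<H$ and $\lambda H^2\le\Delta/100$, so that $\lambda H\le0.01$. The identity

$$\frac1{c_k}-\frac1{c_{k+1}}=\frac1{k(k+1)}\sum_{l<k}\big((1-\lambda)^l-(1-\lambda)^k\big)$$

gives $\lambda/3\le c_{k+1}-c_k\le\lambda$ for $k<H$. Define

$$Z:=2+c_h+c_H\in[4,4.02],\qquad\kappa:=\frac{c_H-c_h}Z\in\Big[\frac{\lambda\Delta}{13},\frac{\lambda\Delta}4\Big],\qquad\varepsilon:=\frac{\kappa^2}{100}.$$

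The interval $\mathcal Y_H$ has length at most $\lambda^2H^2/2\le0.1Z\kappa$, and every $\mathcal Y_k$ lies in $[4,\infty)$. Writing $Y=Z(1+\xi)$, we obtain

$$\xi\in[0.9\kappa,\kappa]\ \text{ on }\mathcal Y_H,\qquad\xi\in[-0.01,-\kappa]\ \text{ on }\mathcal Y_1\cup\mathcal Y_h.\tag{7}$$

Fix an even $K\ge2$. Let $r_j:=(1-\varepsilon)^{-j}$, so that $r_j-r_{j-1}=\varepsilon r_j$ for $j\ge1$. Set $(k_j,\rho_j):=(h,1)$ for even $j$ and $(k_j,\rho_j):=(H,1-\kappa)$ for odd $j$. Let $s_j:=\rho_jr_j$.

Take any durations with $\tau_0\ge0$, $\tau_K\ge400^2$ and $\tau_i\ge2^{12}\tau_{i+1}$ for $1\le i<K$. Choose $v_1,\dots,v_K\in\mathbb R^K$ with

$$\|v_i\|^2=\frac\varepsilon{Z\tau_i},\qquad\langle v_i,v_j\rangle=-\frac{8\varepsilon}{Z\tau_i}\quad(i<j).$$

This is possible by (G), because the scaled row sums are at most $2\sum_{l\ge1}8\cdot64^{-l}<\frac12$. Let $v_0:=0$, and let $v\in\mathbb R^{K+1}$ be orthogonal to all the $v_j$. Define

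$$p_0(u):=1-9\varepsilon+\langle v,u\rangle,\qquad p_j(u):=r_j\big(8-7r_j+\langle v_j+v,u\rangle\big)\quad(1\le j\le K).$$

The pieces are given by $\ell_j:=Z(p_j+s_j^2/2)$, so $g_j=Zr_j(v_j+v)$. We add the zero piece $A_{-1}:=0$, and for it we put $r_{-1}=s_{-1}=p_{-1}=0$. The dimension is $K+3$.

**Lemma 5.** This plan is valid if $v=0$. It is also valid if it has at most $T$ steps and $\|v\|=1/(4\sqrt{\lambda T})$.

If $v=0$, then $x_*=(0,-3,1)$ is a minimizer and $\sigma=1$. Moreover, whenever $\sqrt{\tau_K}\ge400+25\|x_0-(0,\pi_0)\|/\kappa$, the final model satisfies

$$F(\hat x)\ge r_K^2-1\ge e^{2\varepsilon K}-1.$$

*Proof.* **Values of the pieces.** Let $u=u^i-tg_i$ with $0\le t\le\tau_i+2$. Put $\phi:=t/\tau_i\le1.1$ if $i\ge1$, and $\phi:=1$ if $i=0$. Let $w:=\langle v,u\rangle$. Then

$$0\le-w\le Z\|v\|^2(\tau_0+1.02\tau_1)\le\tfrac14,$$

where for $v\neq0$ we used $\tau_0+\tau_1\le\lambda T/2$. The Gram matrix and the identity $\sum_{l=1}^i\varepsilon r_l=r_i-1$ give

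$$\begin{aligned}
p_j&=r_j\big(8r_i-7r_j-8(1-\phi)\varepsilon r_i+w\big)&&(j>i),\\
p_i&=r_i^2\big(1-(8+\phi)\varepsilon\big)+r_iw,\\
p_j&\le r_j^2(1-8.9\varepsilon)+r_jw&&(j<i).
\end{aligned}$$

The last line is immediate for $j\le0$. For $j\ge1$, the phases after $j$ increase $\langle v_j,u\rangle$ by at most $8.8\varepsilon\sum_{l>j}r_l\tau_l/\tau_j\le0.1\varepsilon r_j$.

**Activity.** At $y=-s_iZ(1+\xi)$,

$$\frac{A_j-A_i}Z=p_j-p_i+Q,\qquad Q:=\tfrac12(s_j-s_i)^2-\xi s_i(s_j-s_i).$$

Let $a:=r_j/r_i-1$ and $b:=\rho_j-\rho_i$, taking $\rho_{-1}:=\rho_i$. Then $s_j-s_i=r_i(\rho_ja+b)$. By (7), either $b=0$, or $|b|=\kappa$ and $b$ has the sign of $\xi$. This is where the alternation of gaps is used. It gives $\xi b\ge0.9b^2$, and therefore

$$Q/r_i^2\le\tfrac12a^2+\tfrac1{50}|a|-\tfrac13b^2.\tag{8}$$

If $j>i$, then $a\ge(j-i)\varepsilon$ and

$$\frac{p_j-p_i}{r_i^2}=-6a-7a^2+9\phi\varepsilon+8(\phi-1)\varepsilon a+\frac{aw}{r_i}\le-5.9a-7a^2+10\varepsilon.\tag{9}$$

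The sum of (8) and (9) is at most $-5a+10\varepsilon-b^2/3$. For $j\ge i+2$ this is nonpositive because $a\ge2\varepsilon$. For $j=i+1$ it is negative because $b^2=100\varepsilon$.

If $j<i$, then $-1\le a\le-\varepsilon$ and

$$\frac{p_j-p_i}{r_i^2}\le(1-8.9\varepsilon)(2a+a^2)+0.2\varepsilon+\tfrac14|a|\le-0.54|a|,$$

while (8) is at most $0.52|a|$. Hence the plan is valid.

For $v=0$, the same computation shows that piece 0 is both 1-active and $h$-active at $u=0$. Lemma 4(a) then gives $x_*$, $\sigma=1$ and $2f(x_*)=Z(\frac32-9\varepsilon)-2\ge3.9$.

**Final value.** For either choice of $v$, the bounds $|s_i-s_{i-1}|\le(\kappa+\varepsilon)r_i$ and $c_H-c_h=Z\kappa$ give

$$\|\pi_i-\pi_{i-1}\|\le13\kappa r_i,\qquad\sum_{i=1}^K\|\pi_i-\pi_{i-1}\|\le13\kappa\min\Big\{\frac{r_K-1}\varepsilon,\ Kr_K\Big\}.\tag{10}$$

Now let $v=0$. Then $\ell_K(u^{K+1})-2s_K^2=2f(x_*)r_K^2$ and $\|g_K\|\le\kappa r_K/(4\sqrt{\tau_K})$. Using (10) and $r_K^2-1\ge r_K(r_K-1)\ge\varepsilon r_K^2$, we find

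$$\tfrac12\|g_K\|^2+J\|g_K\|\le\frac{1+325+25\|x_0-(0,\pi_0)\|/\kappa}{\sqrt{\tau_K}}\,(r_K^2-1)\le r_K^2-1.$$

Lemma 4(c) yields $2F(\hat x)\ge2.9(r_K^2-1)$. ∎

**Proof of Lemma 1.** Fix a device $m$. In this proof, $x_j$ denotes its iterate after $j$ local steps from $x$, and $g_j:=\nabla f_m(x_j)$.

Let $U$ be uniform on $[0,1)$, and set $I:=\lfloor HU\rfloor$ and $I':=\lfloor kU\rfloor$. Then $0\le I-I'\le\Delta$ and $\mu=\gamma\,\mathbb EI$. Define

$$\bar v:=\frac{\mathbb E[Ig_{I'}]}{\mathbb EI},\qquad a_m(x'):=\mathbb E\big[f_m(x_{I'})+\langle g_{I'},x'-x_{I'}\rangle\big]-\frac\mu2\|\bar v\|^2.$$

Let $P_m(x'):=\min_v\{\mathbb Ef_m(x'-I\gamma v)+\frac\mu2\|v\|^2\}$ be the $m$-th minimum in $W$. Linearizing $f_m$ at $x_{I'}$ and minimizing over $v$ gives $P_m(x')\ge a_m(x')$. Choosing $v=\bar v$ and using smoothness gives

$$P_m(x^+)\le a_m(x^+)+L\|x^+-x\|^2+L\,\mathbb E\|x-I\gamma\bar v-x_{I'}\|^2.$$

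For $j,j'<k$ we have $\|g_j\|\le\|g_0\|$ and $\|g_j-g_{j'}\|\le\theta\|g_0\|$. Since $\bar v$ is a convex combination of these gradients,

$$\|x-I\gamma\bar v-x_{I'}\|=\gamma\Big\|\sum_{j<I'}(g_j-\bar v)-(I-I')\bar v\Big\|\le\gamma(\theta I'+I-I')\|g_0\|.$$

Here $\theta I'+I-I'\le\min\{\Delta+\theta H,I\}$ and $\mathbb EI^2\le H^2/3$. So the last term in the bound on $P_m(x^+)$ is at most $\beta\|g_0\|^2/(10L)$.

The gradients of the affine functions $a_m$ average to $G:=(x-x^+)/\eta$. Also,

$$\sqrt{S(x)}\le\sqrt{S(x^+)}+L\|x^+-x\|\le\sqrt{S(x^+)}+\tfrac14\sqrt{S(x)},$$

so Lemma 3 gives $S(x)\le10LW(x^+)$. Averaging over the devices, we obtain

$$(1-\beta)W(x^+)-W(x')\le\langle G,x^+-x'\rangle+L\eta^2\|G\|^2.\tag{11}$$

Now (3) follows from $L\eta\le\frac14$ and the identity $2\eta\langle G,x^+-x'\rangle=\|x-x'\|^2-\|x^+-x'\|^2-\eta^2\|G\|^2$.

For (4), take $x'=x^++G/L$ and $a=L\eta$, so that $x=(1-a)x^++ax'$. By (11), $W(x')\ge(1-\beta)W(x^+)+(1-a^2)\|G\|^2/L$. The concavity in Lemma 3 then gives

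$$W(x)\ge(1-a)W(x^+)+aW(x')-\frac{a(1-a)}{2L}\|G\|^2\ge(1-a\beta)W(x^+).\qquad∎$$

**Proof of Lemma 2.** Let $T=t_R$. Write $W_p:=W(\hat x_{t_p})$, $q_p:=\hat x_{t_p}-\hat x_T$ and $\tau_p:=\gamma(T-t_p)$. By (4),

$$W_{p+1}\le e^\beta W_p,\qquad W_R\le e^{2\beta L\tau_p}W_p.\tag{12}$$

In particular, we may assume $\min_{p\le R}W_p>0$.

Call $p\le R$ a *record* if $W_p=\min_{p\le p'\le R}W_{p'}$. By (12), the values at consecutive records differ by a factor of at most $e^\beta$. Let $p_0$ be the first record. Let $p_{j+1}$ be the first record after $p_j$ with value at least $e^{12\beta}W_{p_j}$, and let $p_k$ be the last index obtained in this way. Then

$$W_{p_0}=\min_pW_p,\qquad W_{p_j}\le e^{13\beta j}W_{p_0},\qquad W_R\le e^{12\beta}W_{p_k}.\tag{13}$$

For a record $p$, summing (3) with weights $2\eta$ over the remaining rounds gives

$$\|\hat x_{t_p}-x'\|^2-\|\hat x_T-x'\|^2\ge2\tau_p\big((1-\beta)W_p-W(x')\big).$$

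The choice $x'=\hat x_{t_p}$ shows that $\|q_p\|^2\le2\beta\tau_pW_p$. Now let $a=p_i$ and $p=p_j$ with $i<j$, and choose $x'=\hat x_{t_a}$. Using $1-2\beta\ge e^{-4\beta}$ and $W_p\ge e^{12\beta}W_a$, we get

$$-\langle q_p,q_a\rangle\ge\tau_p\big((1-2\beta)W_p-W_a\big)\ge\tau_p(e^{2\beta}-e^{-6\beta})\sqrt{W_pW_a}\ge4\beta\tau_p\sqrt{W_pW_a}.$$

This has two consequences. First, $q_{p_0},\dots,q_{p_{k-1}}$ have pairwise negative inner products, so $k\le d+1$. By (13), $W_R\le e^{13\beta(d+2)}W_{p_0}$.

Second, Cauchy–Schwarz and the bounds on $\|q_p\|$ and $\|q_a\|$ give $\tau_a\ge4\tau_p$. Let $j:=\lceil\log(1+\gamma LT)\rceil$. If $k>j$, then $L\tau_{p_j}\le1$, so $W_R\le e^{2\beta}W_{p_j}$ by (12). Whether or not $k>j$, (13) now gives $W_R\le e^{13\beta(j+1)}W_{p_0}$. ∎

**Proof of Theorem 1.** Summing (3) with $x'=x_*$ and weights $\eta$ gives

$$(1-\beta)\min_{t_p\le T}W(\hat x_{t_p})\le W(x_*)+\frac{D^2}{2\gamma T}.$$

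Since $e^{13\beta n}/(1-\beta)\le e^{14\beta n}\le\Lambda$, Lemma 2 yields

$$W(\hat x_T)-W(x_*)\le(\Lambda-1)W(x_*)+\Lambda\frac{D^2}{2\gamma T}.$$

Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** Use the small-stepsize problem with $\lambda=\gamma L/100$.

Given $\tau\ge400^2$, we can choose whole numbers of rounds so that $\tau_K\in[\tau,2\tau]$ and $\tau_i/\tau_{i+1}\in[2^{12},2^{13}]$ for $1\le i<K$. With this choice,

$$\text{phases }1,\dots,K\text{ take at most }2^{13K}\tau/\lambda\text{ steps.}\tag{14}$$

Take $\tau=(1400H/\Delta)^2$. Let $K$ be the largest even integer with $K\le d-3$ and $2^{13K}\tau\le\lambda T$. For large $C$ we have $\lambda T/\tau\ge\sqrt{\gamma LT}\ge2^{26}$. Hence $K\ge2$, and $K$ is at least a constant multiple of $\min\{d,\log(\gamma LT)\}$. It follows that $e^{2\varepsilon K}\ge\Lambda'$ for small $c$. Fill phase 0 with as many rounds as fit in $T$ steps, so that the plan ends at a time $t\in(T-h,T]$. The functions ignore any remaining coordinates of $\mathbb R^d$.

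*Part 1, lower bound.* Let $v=0$ and $x_0=x_*$. Then $\|x_*-(0,\pi_0)\|=\sqrt5(c_h-1)\le3\lambda H$, and $400+75\lambda H/\kappa\le\sqrt\tau$. Lemma 5 and (6) give the claim.

*Part 1, period $h$.* The map $\Phi_h$ fixes $(0,\pi_0)$. So the models stay within $6\lambda H$ of $x_*$, and $F\le36\lambda^2H^2$.

*Part 1, period $H$.* Choose $\bar u\in\mathbb R^K$ with $\langle v_j,\bar u\rangle=-200\varepsilon$ for all $j\ge1$. We check that piece 0 is $H$-active at $\bar u$. For $j\ge1$, bound (8) holds with $-\frac13b^2$ replaced by $\frac32\kappa^2=150\varepsilon$, while (9) improves by $200\varepsilon$. For $j=-1$ we have $b=0$, so the earlier check is unchanged. Hence $\Phi_H$ fixes $\bar o:=(\bar u,\pi(1,H))$.

By (G), $\|\bar u\|\le400\varepsilon/\|v_1\|$, so $\|g_1\|\|\bar u\|=O(\kappa^2)$. Also $\|g_1\|\le\kappa\le\lambda H$.

Let $o_p:=\Phi_H^p(0,\pi_1)$. By (10), $\|o_0-x_*\|=O(\lambda H)$. Lemma 4(b) and nonexpansiveness give, for all $p$,

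$$\frac{\|o_{p+1}-o_p\|}{\lambda H}\le\frac{\|g_1\|}2,\qquad\|o_p-x_*\|\le2\|o_0-\bar o\|+\|o_0-x_*\|\le2\|\bar u\|+O(\lambda H).$$

Apply (11) to the normalized problem, with $x=o_p$ and $x'=x_*$. Its right side is $O(\lambda^2H^2)$. Since $\beta=O(\lambda^2H^2)$ and $W(x_*)\le\frac14$, Lemma 3 gives $F(o_{p+1})=O(\lambda^2H^2)$.

The run from $x_*$ stays within $O(\lambda H)$ of $(o_p)$, and 2-smoothness gives $F(x)\le2F(x')+2\|x-x'\|^2$. So this run also has $F=O(\lambda^2H^2)$, uniformly in time, in $K$ and in the durations. Now apply (6).

*Part 2.* Let $\|v\|=1/(4\sqrt{\lambda T})$ and $x_0=(0,\pi_0)$. At $u_*:=-8v/\|v\|^2$, every $\ell_j$ is nonpositive, so the zero piece is 1-active. By Lemma 4(a), $(u_*,0,0)$ is a minimizer, with $f(x_*)=0$ and $\sigma=0$. Moreover, $D^2\le1024\lambda T+11=O(\lambda T)$.

Since $w\ge-\frac14$, we have $\ell_K(u^{K+1})-2s_K^2\ge2.9r_K^2$. Since $\lambda T\ge2^{13K}\tau$, we have $\|g_K\|\le r_K(\kappa/4+1/K)/\sqrt\tau$. By (10),

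$$\tfrac12\|g_K\|^2+J\|g_K\|\le\frac{327}{\sqrt\tau}\,r_K^2\le0.9r_K^2.$$

Lemma 4(c) gives $F(\hat x_t)\ge r_K^2\ge\Lambda'$, and (6) finishes the proof. ∎

**Proof of Theorem 3.** Replace $L$ by $\min\{L,\Delta/(\gamma H^2)\}$ and set $\lambda=\gamma L/100$. It suffices to obtain the exponent $\alpha=\varepsilon/10$.

We construct the schedule together with problems $f^\nu$, $\nu=1,2,\dots$, each from Lemma 5 with $v=0$ and $\tau_0=0$. Suppose the schedule has been fixed up to a synchronization time $T'$.

Every such problem has $\|\Phi_k(x_*)-x_*\|\le\lambda k$. By nonexpansiveness, its run from $x_*$ is within $\lambda(T'+3H)$ of $(0,\pi_0)$ at time $T'$, whatever $K$ and the durations are. Put

$$\sqrt\tau:=400+25\lambda(T'+3H)/\kappa.$$

Choose the durations as in (14), multiply $\tau_1$ by $\nu$, and let $f^\nu$ be the corresponding problem. Append its plan to the schedule. The plan ends at a time $T''\le T'+\nu2^{13K}\tau/\lambda$. By Lemma 5, the optimality gap of $f^\nu$ is then at least $e^{2\varepsilon K}-1$. Since $13\alpha\log2<2\varepsilon$, we can choose $K$ so large that

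$$2^{-\nu}(e^{2\varepsilon K}-1)\ge\nu\,(T'')^\alpha,\tag{15}$$

and that phase 1 lasts more than $\nu T'$ steps.

On the Hilbert direct sum of the underlying spaces, define

$$f_m(x^1,x^2,\dots):=\sum_{\nu\ge1}2^{-\nu}\big[f_m^\nu(x_*^\nu+2^{\nu/2}x^\nu)-f_m^\nu(x_*^\nu)\big].$$

The $\nu$-th term is at most $2^{-\nu/2}\|x^\nu\|+\|x^\nu\|^2$ in absolute value, so the series converges. The functions $f_m$ are convex and 2-smooth. Their average is minimized at 0, and $\sigma^2=\sum_\nu2^{-\nu}=1$.

Local GD acts on each block separately, and $F$ is the sum of the blocks' nonnegative optimality gaps with weights $2^{-\nu}$. Claim 1 follows from the uniform periodic bounds in the proof of Theorem 2. Claim 2 follows from (15). In both cases we rescale by (6).

If $h$ divides $H$, take every phase length to be a multiple of $H$. The schedule then contains all multiples of $H$, and the extra times occur only in phases $2,\dots,K$ of each plan. Phase 1 of plan $\nu$ is more than $\nu$ times as long as these phases together, and more than $\nu$ times as long as everything before it. So the extra times have density zero. ∎

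**Proof of Corollary 1.** Take $h=1$, so that $\theta/2\le\gamma L\Delta\le\theta$. For $\theta\le1/(4\sqrt N)$, Theorem 1 gives

$$\mathcal E(\gamma)=O\Big(\frac{LD^2}{\theta R}+\frac{\theta^2N\sigma^2}L\Big).$$

The choice $\theta=\min\{1/(4\sqrt N),\ (L^2D^2/(N\sigma^2R))^{1/3}\}$ proves the upper bound.

If $R^{-1/2}\le\theta\le\frac14$, then $\gamma LT\ge\sqrt R$, and Theorem 2 applies with $t=T$. Its two parts give

$$\mathcal E(\gamma)\ge c\Big(\frac{LD^2}{\theta R}(1+\theta^2N)+\frac{\theta^2N\sigma^2}L\Big).$$

The AM–GM inequality yields the lower bound in this range.

If $\theta<R^{-1/2}$, take $f_m(x)=L\|x\|^2/(4\sqrt R)$ for all $m$. Then $\|\hat x_T\|\ge D/2$, so $F(\hat x_T)\ge LD^2/(16\sqrt R)$. This exceeds the claimed bound for large $R$. ∎

**Proof of Theorem 4.** *Part 1.* Let $x_j$ be the local iterates of device $m$ in a round of length $k$ started at $x$. Put $g:=\nabla f_m(x_*)$ and $d_j:=\nabla f_m(x_j)-g$. Cocoercivity gives

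$$\|x_{j+1}+\gamma g-x_*\|^2\le\|x_j-x_*\|^2-\gamma^2\|d_j\|^2.$$

Expanding the left side and using $\gamma^2(\|g\|^2+\|d_j\|^2)\ge\frac12\|x_{j+1}-x_j\|^2$, we get

$$\|x_{j+1}-x_*\|^2\le\|x_j-x_*\|^2-2\gamma\langle g,x_{j+1}-x_*\rangle-\tfrac12\|x_{j+1}-x_j\|^2.$$

Sum over $j<k$, using $\sum_j(x_{j+1}-x)=\sum_j(k-j)(x_{j+1}-x_j)$ and Young's inequality. This gives

$$\|x_k-x_*\|^2\le\|x-x_*\|^2-2\gamma k\langle g,x-x_*\rangle+2k\gamma^2H^2\|g\|^2.$$

The linear term vanishes on averaging over $m$. Hence $\|\hat x_T-x_*\|^2\le D^2+2\gamma^2H^2\sigma^2T$, and smoothness gives the claim.

*Part 2.* Use the family of Lemma 4 with $\lambda=\gamma L/2$. Let $\Gamma:=1+c_H\ge\lambda H$ and $B:=\sqrt\Gamma/32\ge4$. Then $\mathcal Y_1=\{4\}$ and $\mathcal Y_H\subset[\Gamma,2\Gamma]$. Fix an even $K\ge2$, and set

$$(k_{2q},s_{2q},b_{2q}):=(1,\ B^q,\ 16B^{2q}),\qquad(k_{2q+1},s_{2q+1},b_{2q+1}):=(H,\ B^q/\sqrt\Gamma,\ 4B^{2q}).$$

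Take $\tau_0=0$, $\tau_K\in[10^6,2\cdot10^6]$, and $b_i\tau_i/(b_{i+1}\tau_{i+1})\in[2^{10},2^{11}]$ for $1\le i<K$. These constraints force $\tau_i\ge2^8\tau_{i+1}$, and for odd $i$ they force $\tau_i\ge4\Gamma\tau_{i+1}$. So they can be met with whole numbers of rounds, and $\tau_i\ge1+\lambda k_i/2$ for $i\ge1$.

By (G), there are vectors $g_1,\dots,g_K\in\mathbb R^K$ with

$$\|g_i\|^2=\frac{b_i}{8\tau_i},\qquad\langle g_i,g_{i+1}\rangle=-\frac{b_{i+1}}{\tau_i},$$

and all other inner products zero. Indeed, the scaled off-diagonal entries are at most $\frac14$ in absolute value. Let $\ell_0:=12$, $\ell_1:=b_1+\langle g_1,u\rangle$, and $\ell_j:=\langle g_j,u\rangle$ for $j\ge2$.

At $u^i-tg_i$, with $i\ge1$ and $0\le t\le2\tau_i$, we have

$$\ell_i\ge\tfrac34b_i,\qquad\ell_{i+1}\le2b_{i+1},\qquad\ell_j=0\ \ (j>i+1),\qquad\ell_j\le b_j\ \ (j<i).$$

For $1\le j<i$, the last bound follows from $\ell_j\le\frac78b_j+2b_{j+1}\tau_{j+1}/\tau_j$. We now check activity.

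- If $i=2q$, then $y=-4B^q$. So $A_i\ge8B^{2q}$, while $A_j\le\ell_j\le8B^{2q}$ for $j\ne i$.
- If $i=2q+1$, then $B^q\sqrt\Gamma\le-y\le2B^q\sqrt\Gamma$. So $A_i\ge B^{2q}$. Since $\sqrt\Gamma=32B$, we have $A_{i\pm1}\le0$. Every other piece is at most $16B^{2q-2}\le B^{2q}$.

The plan is therefore valid. Piece 0 is 1-active at $u=0$, so $x_*=(0,\pi_0)$ is a minimizer, with $2f(x_*)=10$ and $\sigma=1$. Start at this point.

The bounds $\|\pi_{2q}\|\le4B^q$ and $\|\pi_{2q+1}\|\le96B^{q+1}$ give $J\le300B^{K/2}$. Also $\|g_K\|^2\le2\cdot10^{-6}B^K$ and $\ell_K(u^{K+1})=14B^K$. By Lemma 4(c), the final model satisfies $2f(\hat x_T)\ge11B^K$, so $F(\hat x_T)\ge B^K$.

The length of the plan satisfies $2^K\le\gamma LT\le8\tau_1\le C(2^{11}B)^K$. Moreover,

$$1-\frac{\log B}{\log(2^{11}B)}=\frac{22\log2}{\log(2^{12}\Gamma)}\le\delta.$$

Hence $B^K\ge c(\gamma LT)^{1-\delta}$ and $d=K+2=O(\log T)$. The first lower bound follows from (6).

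For the second, replace piece 0 by the zero piece and start at $x_0=0$. The plan stays valid because the active values above are positive. The bound $2f(\hat x_T)\ge11B^K$ is unchanged. Let $u_*$ solve $\ell_1=\dots=\ell_K=0$. By Lemma 4(a), $(u_*,0,0)$ is a minimizer with $f(x_*)=0$ and $\sigma=0$. By (G),

$$D^2\le\frac{2b_1^2}{\|g_1\|^2}=64\tau_1\le32\lambda T.$$

After the rescaling (6), $F(\hat x_T)\ge B^KD^2/(32\gamma T)\ge cLD^2(\gamma LT)^{-\delta}$. Letting $K$ grow gives infinitely many values of $T$. ∎
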